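# Outlier Detection via Tail Probabilities of Minimum Ridge Covariance Determinant Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust distances of the exact minimum ridge covariance determinant estimator, with a nonrandom ridge parameter, when the dimension $p$ is proportional to the sample size $n$. The good observations follow an independent components model with bounded covariance and trace of order $p$. The outliers are independent of them but otherwise arbitrary, and their proportion may be any constant below one half. Under a finite fourth moment greater than one, we show that the normal tail is an asymptotic upper bound for the tail of the standardized distances. For Gaussian good observations the bound is sharp at high levels: the number of false alarms has a Poisson limit, and the largest distance of a good observation has a Gumbel limit. In this case we obtain data-driven cutoff values that control the familywise error rate asymptotically when the proportion of outliers has a known bound below one quarter, and attain the nominal rate when there are $o(n/\log n)$ outliers. We also show that the published central limit theorem for the distances of a full clean sample is incorrectly centered, and prove a corrected version without moment matching.

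*Key words and phrases:* Gumbel limit, high dimension, minimum covariance determinant estimator, Poisson approximation, random matrices.

## 1. Introduction

An observation is usually declared an outlier when its distance from a robust fit exceeds a cutoff value. The cutoff should come from the distribution of the distances of the good observations. This distribution is hard to find, because the fit uses a subset that was selected with the same data.

Let $x_1,\dots,x_n\in\mathbb R^p$. For $H\subset\{1,\dots,n\}$, let $\bar x_H$ and $S_H$ be the mean and the covariance matrix, with divisor $|H|$, of the observations in $H$. Put

$$d_k^2(H)=(x_k-\bar x_H)^\top(S_H+\lambda I_p)^{-1}(x_k-\bar x_H).\tag{1.1}$$

The minimum covariance determinant estimator (Rousseeuw (1985)) takes $\lambda=0$ and minimizes $\det S_H$ over subsets of a given size $h$. Its theory for fixed $p$ is developed by Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2012), and Li and Jin (2026) study the choice of $h$ in that regime. Hardin and Rocke (2005) observed that the largest robust distances behave as if they were independent of the fit, and based an $F$ approximation on this. Cerioli (2010) builds multiple outlier tests on such approximations.

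When $p$ is comparable to $n$, Ro et al. (2015) replace $S_H$ by its diagonal, and Boudt et al. (2020) shrink it toward a target. Li, Jin and Wu (2024), henceforth LJW, minimize $\det(S_H+\lambda I_p)$ with $\lambda>0$, which gives the minimum ridge covariance determinant (RICD) estimator. With $a_j=\operatorname{tr}[\{S_H(S_H+\lambda I_p)^{-1}\}^j]$, their normalizing quantities can be written as

$$p\Theta^{(1)}(H)=\frac{a_1}{1-a_1/|H|},\qquad p\Theta^{(2)}(H)=\frac{a_2-a_1^2/|H|}{(1-a_1/|H|)^4}.\tag{1.2}$$

Their main result, Theorem 3, concerns a clean sample and $H=\{1,\dots,n\}$. It asserts that

$$\frac{d_k^2(H)-p\Theta^{(1)}(H)}{\{2p\Theta^{(2)}(H)\}^{1/2}}\tag{1.3}$$

is asymptotically standard normal if the independent components have the first four moments of $N(0,1)$.

Three problems remain. First, the average of $d_k^2(H)$ over $k\in H$ is exactly $a_1$, which differs from $p\Theta^{(1)}(H)$ by order $p$, so (1.3) is incorrectly centered. Second, LJW leave open the removal of moment matching. Third, the cutoff is applied to the minimizing subset of a contaminated sample, which the theorem does not cover. We are not aware of a published limit law for the distances from such a subset when $p/n$ is bounded away from zero.

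Here we address all three, for $p\asymp n$, nonrandom $\lambda$, and outliers independent of the good observations. Theorem 1 corrects the full-sample limit and removes moment matching. Theorem 2 bounds the tail of the exact RICD distances under contamination. Theorem 3, our main result, shows that for Gaussian good observations this bound is sharp at high levels, up to the level of the sample maximum. It gives a rigorous high-dimensional form of the observation of Hardin and Rocke.

Theorem 1 uses standard leave-one-out arguments. Related limits for matrix entries are given by O'Rourke, Renfrew and Soshnikov (2011) for functions of sample covariance matrices with identity population covariance, and by Dörnemann and Dette (2022) for sample precision matrices. The upper bounds rest on the fact that deleting an unused observation leaves an optimum unchanged, an idea familiar from scenario optimization (Calafiore and Campi (2005)) and the cavity method (Mézard, Parisi and Virasoro (1987)). The main work is the lower bound. There we must show that an observation far from the current optimum is unlikely to enter any of exponentially many competing subsets.

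Section 2 gives the assumptions, the results and the cutoff values. Section 3 contains an example, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methods and Properties

### 2.1. Model assumptions

Let $\mathcal G$ be a nonrandom set of $g=n-m$ indices of good observations, with

$$x_i=\mu+Tz_i,\quad i\in\mathcal G,\qquad \Sigma=TT^\top.\tag{2.1}$$

Here $T$ is a $p\times p$ matrix, and the entries $z_{ij}$ of the $z_i$ are independent and identically distributed (i.i.d.). The other $m$ observations are jointly independent of the good ones, and are otherwise arbitrary. They may be clustered, dependent on one another, or unbounded. Fix positive constants $c_1,c_2$, and let $\|\cdot\|$ be the spectral norm.

**Condition B1.** $c_1\le p/n\le c_2$, and $\lambda\in[c_1,c_2]$ is nonrandom.

**Condition B2.** $\|\Sigma\|\le c_2$ and $\operatorname{tr}\Sigma\ge c_1p$.

**Condition B3.** The law of $z_{ij}$ is fixed, with mean zero, variance one, and $1<\kappa=\mathrm Ez_{ij}^4<\infty$.

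**Condition B4.** $m+c_1n\le h\le n-m-c_1n$.

For a fixed component law, Conditions B1–B3 are weaker than those of LJW. They allow skewness, non-Gaussian kurtosis and a singular $\Sigma$, and need no limiting spectral distribution. For $h=[n/2]+1$, Condition B4 allows any contamination proportion bounded away from $1/2$. We call the model *Gaussian* if $z_{ij}\sim N(0,1)$. We write $\bar\Phi=1-\Phi$ for the standard normal tail, and define $u_\alpha$ by $\bar\Phi(u_\alpha)=\alpha$.

### 2.2. The minimum ridge covariance determinant estimate

**Definition 1** (LJW). The RICD subset is $\hat H=\operatorname{argmin}_{|H|=h}\det(S_H+\lambda I_p)$.

We break ties by a uniformly random ordering of the subsets, independent of the data. Let $\hat H_{-K}$ be the minimizer among the $h$-subsets that avoid $K$. Then

$$K\cap\hat H=\emptyset\quad\Longrightarrow\quad\hat H=\hat H_{-K}.\tag{2.2}$$

This yields a finite-sample bound that needs none of Conditions B1–B4.

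**Proposition 1.** *Let the good observations be i.i.d. with any law $F$, and independent of the outliers. For each $H$, let $\mathcal B_H\subset\mathbb R^p$ depend measurably on $(x_i)_{i\in H}$ alone, with $F(\mathcal B_H)\le\alpha$. Flag $k$ if $k\notin\hat H$ and $x_k\in\mathcal B_{\hat H}$. Then any $r$ given good observations are all flagged with probability at most $\alpha^r$. The number $N$ of flagged good observations satisfies $\mathrm Es^N\le\{1+\alpha(s-1)\}^g$ for $s\ge1$.*

### 2.3. Asymptotic properties

Put $A_H=T^\top(S_H+\lambda I_p)^{-1}T$, and

$$\theta_H=\operatorname{tr}A_H,\qquad \sigma_H^2=2\operatorname{tr}A_H^2+(\kappa-3)\sum_j(A_H)_{jj}^2.\tag{2.3}$$

These are the mean and variance of $z^\top A_Hz$ for a new copy $z$ of the $z_i$. We begin with the setting of LJW.

**Theorem 1.** *Assume Conditions B1–B3 and $m=0$, and let $H=\{1,\dots,n\}$. Let $s_n^2=n^{-1}\sum_k\{d_k^2(H)-a_1\}^2$. Then, for each $k$,*

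$$\frac{d_k^2(H)-a_1}{s_n}\xrightarrow{D}N(0,1),\qquad \frac{s_n^2(1+\theta_H/n)^4}{\sigma_H^2}\xrightarrow{\mathrm p}1.\tag{2.4}$$

*The empirical distribution of these $n$ standardized distances converges to $\Phi$ in probability. The statistic (1.3) tends to $-\infty$ in probability.*

The first statistic in (2.4) requires no knowledge of $\Sigma$ or $\kappa$. The error in LJW lies in their Lemma A.6, where the leading term of their equation (A.14) is treated as bounded but has order $n$.

We now turn to the selected subset. Write $\theta=\theta_{\hat H}$, $\sigma=\sigma_{\hat H}$, and

$$U_k=\frac{d_k^2(\hat H)-\theta}{\sigma},\qquad N(u)=\#\{k\in\mathcal G:U_k>u\}.$$

**Theorem 2.** *Assume Conditions B1–B4. For every fixed $u$ and every $k\in\mathcal G$,*

$$\mathrm P(U_k>u)\le\bar\Phi(u)+o(1),\qquad N(u)/g\le\bar\Phi(u)+o_{\mathrm p}(1).$$

*Moreover, there is $c>0$ such that $\max_{k\in\hat H}U_k\le-c\sqrt n$ with probability tending to one.*

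The last statement rules out a normal limit for $U_k$ itself, since a positive fraction of the good observations lies in $\hat H$. The upper tail is nevertheless normal.

**Theorem 3.** *Assume Conditions B1, B2 and B4, and that the model is Gaussian.*

*(i) There is a constant $C$, depending only on $c_1,c_2$, such that for all $n\ge C$, $k\in\mathcal G$ and $1\le u\le\sqrt{2\log n}$,*

$$1-\frac Cu\le\frac{\mathrm P(U_k>u)}{\bar\Phi(u)}\le1+\frac{Cu^3}{\sqrt n}.\tag{2.5}$$

*(ii) Let $u=u(n)\to\infty$. If $g\bar\Phi(u)\to\nu\in(0,\infty)$, then $N(u)$ converges in distribution to the Poisson law with mean $\nu$. If $g\bar\Phi(u)\to\infty$, then $N(u)/\{g\bar\Phi(u)\}\xrightarrow{\mathrm p}1$.*

*(iii) For every real $x$,*

$$\mathrm P\Big\{\sqrt{2\log g}\,\max_{k\in\mathcal G}U_k-2\log g+\tfrac12\log(4\pi\log g)\le x\Big\}\to\exp(-e^{-x}).$$

The bounds are uniform over the values of the outliers, and do not require $\hat H$ to be free of them.

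It is natural to estimate $\theta$ by $p\Theta^{(1)}(\hat H)$, as LJW do. The next result shows that selection makes this estimate too small by an amount comparable to $\sigma$, even without outliers.

**Proposition 2.** *Under the assumptions of Theorem 3, with $m=0$ and $h/n\to1/2$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\mathrm P\{\theta-p\Theta^{(1)}(\hat H)\ge c\sqrt p\}>0.$$

### 2.4. Data-driven cutoff values

We therefore calibrate the distances on a vanishing fraction of the sample.

**Algorithm 1.** The calibrated RICD procedure.

*Step 1.* Choose $\epsilon\in[0,1/4)$ and $u\ge0$. Set aside a uniformly random set $\mathcal C$ of $n_0$ observations.

*Step 2.* Compute $\hat H$ from the other observations. Let $q_1,q_2,q_3$ be the quartiles of $\{d_k^2(\hat H):k\in\mathcal C\}$.

*Step 3.* Declare the $k$th observation an outlier if

$$d_k^2(\hat H)>q_2+\{u+\Phi^{-1}(1/2+\epsilon)\}\frac{q_3-q_1}{2\Phi^{-1}(3/4-\epsilon)}.\tag{2.6}$$

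The familywise error rate is the probability that at least one good observation is declared an outlier. Fix $\alpha\in(0,1/2]$, and put $\nu=-\log(1-\alpha)$.

**Corollary 1.** *Assume Conditions B1–B4, $n_0/n\to0$ and $n_0/\log^2n\to\infty$.*

*(i) Suppose that $\limsup m/n<\epsilon$. With $u=u_\alpha$, the proportion of good observations declared outliers is at most $\alpha+o_{\mathrm p}(1)$. In the Gaussian model, with $u=u_{\nu/n}$, the familywise error rate is at most $\alpha+o(1)$.*

*(ii) In the Gaussian model, with $m=o(n/\log n)$, $\epsilon=0$ and $u=u_{\nu/n}$, the familywise error rate tends to $\alpha$.*

With fewer outliers, no observations need to be set aside. Compute $\hat H$ from the whole sample, and let $d^2_{[j]}$ be the $j$th largest of the $n$ squared distances.

**Corollary 2.** *Under the assumptions of Theorem 3, fix $0<\beta_2<\beta_1<1$, put $j_i=[n^{\beta_i}]$, and suppose that $m=o(j_2)$. Then the familywise error rate of the cutoff*

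$$d^2_{[j_2]}+\frac{u_{\nu/n}-u_{j_2/n}}{u_{j_2/n}-u_{j_1/n}}\big(d^2_{[j_2]}-d^2_{[j_1]}\big)$$

*tends to $\alpha$.*

## 3. An Example

We illustrate Theorem 1 in closed form. Take a clean Gaussian sample with $\Sigma=I_p$, $p=n$, $\lambda=1$, and $H=\{1,\dots,n\}$. The Marchenko–Pastur law gives

$$\frac{a_1}{p}\to\frac{3-\sqrt5}{2}\approx0.382,\qquad\Theta^{(1)}\to\frac{\sqrt5-1}{2}\approx0.618,\qquad\Theta^{(2)}\to\frac1{\sqrt5}.$$

Thus (1.3) is approximately $-0.25\sqrt n$, which is about $-5$ for $n=400$. Its scale is also incorrect, since $s_n/\{2p\Theta^{(2)}\}^{1/2}\to(3-\sqrt5)/2$ rather than $1$.

## 4. Conclusion

We have corrected the full-sample limit theorem of LJW, removed its moment matching, and obtained a tail theory for the selected subset under independent contamination. The upper bound holds under Conditions B1–B4. Its sharpness and the extreme value limits are proved for Gaussian good observations.

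Several questions remain. At a fixed level, (2.5) brackets the error rate but does not identify its limit. Our results concern the global minimizer with nonrandom $\lambda$, and do not cover approximations by concentration steps. They also concern false alarms only: by Theorem 2, outliers that enter $\hat H$ are masked.

## Appendix

We first introduce notation and state six lemmas, and then give the proofs.

We condition on the outliers and translate so that $\mu=0$. The positive constants $c,C$ may change from line to line, and depend only on $c_1,c_2$ and the law of $z_{ij}$. We take $n$ large. We write $|\cdot|$ for the Euclidean norm, and $\mathrm P_0$, $\mathrm E_0$ for the law and expectation of a new vector $z$ with the data held fixed.

For $x\in\mathbb R^p$, let $y=(1,x^\top)^\top$. For a nonempty index set $J$, put

$$M_J=\sum_{i\in J}y_iy_i^\top+h\lambda\operatorname{diag}(0,I_p),\qquad D_J=\det M_J,\qquad\ell_J(x)=y^\top M_J^{-1}y.$$

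With $R_J=(|J|S_J/h+\lambda I_p)^{-1}$, the Schur complement formula gives

$$D_J=|J|h^p\det R_J^{-1},\qquad h\ell_J(x)=h/|J|+(x-\bar x_J)^\top R_J(x-\bar x_J).\tag{A.1}$$

Hence $\hat H$ minimizes $D_H$, and $h\ell_H(x_k)=1+d_k^2(H)$ when $|H|=h$. For $k\notin J$, the matrix $M_J^{-1}-M_{J\cup k}^{-1}$ is nonnegative definite of rank one, and

$$D_{J\cup k}=D_J\{1+\ell_J(x_k)\},\qquad\ell_{J\cup k}(x_k)=f\{\ell_J(x_k)\},\qquad f(s)=\frac s{1+s}.\tag{A.2}$$

Write

$$Q_J(z)=h\ell_J(Tz)=z^\top A_Jz+2b_J^\top z+\omega_J,\qquad A_J=T^\top R_JT,\qquad\tau_J=\operatorname{tr}A_J/h.$$

Let $\hat D=D_{\hat H}$, $\hat D_{-k}=D_{\hat H_{-k}}$, and $\gamma_k=\hat D_{-k}/\hat D-1\ge0$. By (2.2), $\gamma_k=0$ for $k\notin\hat H$.

Let $Z$ and $Y$ have columns $z_i$ and $y_i$, $i\in\mathcal G$. Put $\mathcal E=\{\|Z\|\le3(1+\sqrt{c_2})\sqrt n\}$, and let $\mathcal E_{-k}\supset\mathcal E$ be the same event with column $k$ deleted. On $\mathcal E$, $\|Y\|\le C\sqrt n$. Under Condition B3, $\mathrm P(\mathcal E)\to1$ (Yin, Bai and Krishnaiah (1988)). In the Gaussian model, $\mathrm P(\mathcal E^c)\le e^{-n}$.

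**Lemma A.1.** *Assume Conditions B1 and B2, and $m+c_1n\le h\le n-m$. On $\mathcal E$, the following hold for all $J,J'$ with between $h-2$ and $h$ elements.*

*(a) $\|M_J^{-1}\|\le C/n$. Hence $\|A_J\|+|b_J|+\omega_J\le C$, and $\ell_J(x_i)\le C$ for $i\in\mathcal G$. Adding an index to $J$ changes $A_J$ by a matrix of rank at most one and norm at most $C$.*

*(b) If $D_J,D_{J'}\le\hat D$, then $\operatorname{tr}(A_JA_{J'})\ge cn$. In particular, $A_J$ has at least $cn$ eigenvalues greater than $c$.*

*(c) For $k\in\hat H$ and nonempty $L\subset\mathcal G\setminus\hat H$,*

$$\ell_{\hat H\setminus k}(x_k)+\gamma_k\le\frac1{|L|}\sum_{l\in L}\ell_{\hat H}(x_l)+\frac C{|L|}.\tag{A.3}$$

Call $J$ *regular* if $\|A_J\|+|b_J|+\omega_J\le C$ and $\operatorname{tr}A_J^2\ge cn$, with the constants of this lemma. Regularity depends only on the observations in $J$, and $\hat H$ is regular on $\mathcal E$. Under Condition B4, the lemmas also apply, with common constants, after any fixed number of good observations is deleted.

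Let $v(A)=\operatorname{Var}(z^\top Az)$. Since $\kappa>1$, we have $c\|A\|_F^2\le v(A)\le C\|A\|_F^2$ for symmetric $A$.

**Lemma A.2** (Bhansali, Giraitis and Kokoszka (2007)). *Assume Condition B3. If $A$ runs through nonrandom symmetric matrices with $\|A\|/\|A\|_F\to0$, then $(z^\top Az-\operatorname{tr}A)/v(A)^{1/2}\xrightarrow{D}N(0,1)$.*

The remaining lemmas are under the assumptions of Theorem 3, with $1\le u\le\sqrt{2\log n}$. The first is Cramér's change of measure.

**Lemma A.3.** *Let $H$ be a regular $h$-subset. Put $U(z)=\{Q_H(z)-1-\theta_H\}/\sigma_H$, $t=u/\sigma_H$ and $\Gamma=(I_p-2tA_H)^{-1}$. Let $\mathrm P_u$ be the law $N(2t\Gamma b_H,\Gamma)$. Then, for every Borel set $B$,*

$$\mathrm P_0(U>u)=\bar\Phi(u)\{1+O(u^3/\sqrt n)\},\qquad\mathrm P_0(B,\,U>u)\le Cu\bar\Phi(u)\mathrm P_u(B).\tag{A.4}$$

*Under $\mathrm P_0$, the Kolmogorov distance between $U$ and $N(0,1)$ is $O(n^{-1/2})$.*

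The next lemma controls all subsets at once. For $i\in\mathcal G$, put $w_i(H)=\ell_{H\setminus i}(x_i)-\tau_H$.

**Lemma A.4.** *There is $C$ such that the event $\mathcal U=\mathcal E\cap\{\max_{|H|=h}\sum_{i\in\mathcal G}w_i(H)^2\le C\}$ has probability at least $1-2e^{-n}$.*

Now fix $k\in\mathcal G$. Let $\mathcal J$ be the family of $(h-1)$-subsets $J$ that avoid $k$ and satisfy $D_J\le\hat D_{-k}$. Put

$$\Delta_J=h(\hat D_{-k}/D_J-1),\qquad\Psi(z)=\max_{J\in\mathcal J}\{\Delta_J-Q_J(z)\}.$$

These objects do not depend on $z_k$. By (A.2), $\Psi(z_k)>0$ implies $k\in\hat H$. Conversely, if $k\in\hat H$, then $J=\hat H\setminus k$ belongs to $\mathcal J$ and $Q_J(z_k)\le\Delta_J$, so $\Psi(z_k)\ge0$.

For a constant $\eta>0$, call $J\in\mathcal J$ *near* if $\Delta_J\ge\operatorname{tr}A_J-\eta n$, and *far* otherwise. Let $\mathcal F$ be the event that $k\in\hat H$ and $\hat H\setminus k$ is far. Put $\rho=(1-n^{-1/2})^{1/2}$.

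**Lemma A.5.** *(a) $\mathrm E\{\Psi(z_k)_+1_{\mathcal E_{-k}}\}\le C\sqrt n$.*

*(b) $\mathrm P(\mathcal F)\le C_\eta/n$.*

*(c) On $\mathcal E_{-k}$, there is a set $\mathcal R\subset\mathbb R^p$, not depending on $z_k$, with $\mathrm P_0(\mathcal R^c)\le e^{-n}$, such that $\Psi(\rho z)\ge c\sqrt n$ whenever $z\in\mathcal R$ and $\Psi(z)\ge0$.*

*(d) If $\mathcal S\subset\{|z|^2\ge p+a\sqrt n\}$ for some real $a$, then $\mathrm P_0(\rho\mathcal S)\ge ce^{a/2}\mathrm P_0(\mathcal S)$.*

The key lemma says that an observation far from the optimum of the other observations is rarely selected. Let $\tilde U_k=U(z_k)$, with $U$ defined as in Lemma A.3 for $H=\hat H_{-k}$.

**Lemma A.6.** $\mathrm P(k\in\hat H,\ \tilde U_k>u)\le C\bar\Phi(u)/u$.

**Proof of Lemma A.1.** (a) The set $J_0=J\cap\mathcal G$ has at least $cn$ elements, so $|\bar x_{J_0}|\le\|TZ\|/|J_0|^{1/2}\le C$. The quadratic form of $M_{J_0}^{-1}$ at $(s,x^\top)^\top$ equals

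$$s^2/|J_0|+h^{-1}(x-s\bar x_{J_0})^\top R_{J_0}(x-s\bar x_{J_0})\le C(s^2+|x|^2)/n.$$

Since $M_J\succeq M_{J_0}$, the first claim follows. The others follow from it and the rank-one update.

(b) Comparison with an $h$-subset of $\mathcal G$ gives $\hat D\le h(Ch)^p$. By (A.1), $\det(\lambda^{-1}R_J^{-1})\le C^p$, and all eigenvalues of $\lambda^{-1}R_J^{-1}$ are at least one. Thus, for each $\delta>0$, there is an orthogonal projection $\Pi_J$ of rank at most $\delta p$ with $R_J\succeq c_\delta(I_p-\Pi_J)$. Consequently,

$$\operatorname{tr}(A_JA_{J'})=\operatorname{tr}(R_J\Sigma R_{J'}\Sigma)\ge c_\delta^2\operatorname{tr}\{(I_p-\Pi_J)\Sigma(I_p-\Pi_{J'})\Sigma\}\ge c_\delta^2(\operatorname{tr}\Sigma^2-2\delta p\|\Sigma\|^2).$$

Since $\operatorname{tr}\Sigma^2\ge c_1^2p$, a small $\delta$ gives the bound. The eigenvalue statement follows from the case $J'=J$ and $\|A_J\|\le C$.

(c) Let $J=\hat H\setminus k$. For $l\in L$, the set $J\cup l$ avoids $k$, so

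$$1\le1+\gamma_k\le\frac{1+\ell_J(x_l)}{1+\ell_J(x_k)}.$$

Hence $\gamma_k\le\ell_J(x_l)-\ell_J(x_k)$. By the rank-one update, $\sum_{l\in L}\{\ell_J(x_l)-\ell_{\hat H}(x_l)\}\le\|Y\|^2\|M_J^{-1}\|\le C$. Averaging over $l$ proves (A.3). ∎

**Proof of Lemma A.3.** We have $t\asymp u/\sqrt n$, and $\mathrm P_u$ has density proportional to $e^{uU}$ with respect to $\mathrm P_0$. Gaussian integration gives

$$\log\mathrm E_0e^{uU}=-\tfrac12\log\det(I_p-2tA_H)-t\operatorname{tr}A_H+2t^2b_H^\top\Gamma b_H+t(\omega_H-1)=u^2/2+O(u^3/\sqrt n).$$

Therefore,

$$\mathrm P_0(B,\,U>u)=e^{-u^2/2+O(u^3/\sqrt n)}\,\mathrm E_u\{e^{-u(U-u)};\,B,\,U>u\}.$$

Since $e^{u^2/2}\bar\Phi(u)\ge c/u$, the second part of (A.4) follows.

In an eigenbasis of $A_H$, $U$ is a sum of independent terms with Lyapunov ratio $O(n^{-1/2})$, under both $\mathrm P_0$ and $\mathrm P_u$. Under $\mathrm P_0$, its mean is $O(n^{-1/2})$ and its variance is $1+O(n^{-1})$, so the Berry–Esseen theorem gives the last claim. Under $\mathrm P_u$, its mean is $u+O(u^2/\sqrt n)$ and its variance is $1+O(u/\sqrt n)$. Thus $U-u$ is within $O(u^2/\sqrt n)$ of $N(0,1)$ in Kolmogorov distance. The function $e^{-us}1_{s>0}$ has total variation $2$. For $B=\mathbb R^p$, the expectation above is therefore $e^{u^2/2}\bar\Phi(u)+O(u^2/\sqrt n)$, which completes the proof. ∎

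**Proof of Lemma A.4.** Fix $H$, write $M=M_H$, and differentiate in a direction $\dot Z$ at a point of the convex set $\mathcal E$. The outliers do not move, so $\|\dot M\|_F\le C\sqrt n\|\dot Z\|_F$. Also, $\|M^{-1}Y\|\le Cn^{-1/2}$. Hence the derivative of $Y^\top M^{-1}Y$ satisfies

$$\|\dot Y^\top M^{-1}Y+Y^\top M^{-1}\dot Y-Y^\top M^{-1}\dot MM^{-1}Y\|_F\le Cn^{-1/2}\|\dot Z\|_F.$$

The diagonal of $Y^\top M^{-1}Y$ consists of the $\ell_H(x_i)$. With $\Omega=\operatorname{diag}(0,\Sigma)$, we have $\tau_H=\operatorname{tr}(M^{-1}\Omega)$, so

$$|\dot\tau_H|\le\|\dot M\|_F\|M^{-1}\Omega M^{-1}\|_F\le Cn^{-1}\|\dot Z\|_F.$$

For $i\in H\cap\mathcal G$, we have $\ell_{H\setminus i}(x_i)=f^{-1}\{\ell_H(x_i)\}$, and $\ell_H(x_i)\le1-c$ by Lemma A.1(a). It follows that $|w(H)|=\{\sum_iw_i(H)^2\}^{1/2}$ is $Cn^{-1/2}$-Lipschitz on $\mathcal E$.

On $\mathcal E_{-i}$, the conditional second moment of $Q_{H\setminus i}(z_i)-\operatorname{tr}A_{H\setminus i}$ is at most $Cn$. On $\mathcal E$, $|\tau_{H\setminus i}-\tau_H|\le C/n$. Hence $\mathrm E\{|w(H)|^2\mid\mathcal E\}\le C$.

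A standard Gaussian vector conditioned on a convex set of positive measure is the image of a standard Gaussian vector under a $1$-Lipschitz map (Caffarelli (2000)). Gaussian concentration thus gives $\mathrm P\{|w(H)|>C+s\mid\mathcal E\}\le e^{-cns^2}$. Choose $s$ with $cs^2=2$, and sum over the at most $2^n$ subsets. ∎

**Proof of Lemma A.5.** (a) By (A.2),

$$\Delta_J-Q_J(z_k)=\{h+Q_J(z_k)\}(\hat D_{-k}/D_{J\cup k}-1).$$

Therefore,

$$\Psi(z_k)_+\le Cn\gamma_k\quad\text{on }\mathcal E.\tag{A.5}$$

On $\mathcal U$, the Cauchy–Schwarz inequality gives $\sum_i|w_i(\hat H)|\le C\sqrt n$. Apply (A.3) with $L=\mathcal G\setminus\hat H$, which has at least $c_1n$ elements. For good $i\in\hat H$, it gives $\gamma_i\le|w_i(\hat H)|+C/\sqrt n$. Thus,

$$\sum_{i\in\mathcal G}\gamma_i\le C\sqrt n\quad\text{on }\mathcal U.\tag{A.6}$$

The good observations are exchangeable, so $\mathrm E(\gamma_k1_{\mathcal U})\le C/\sqrt n$.

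It remains to treat $\mathcal E_{-k}\setminus\mathcal U$. For a good $l\notin J\cup k$, we have $\hat D_{-k}\le D_{J\cup l}\le CD_J$ on $\mathcal E_{-k}$. Hence $\Psi\le\max_J\Delta_J\le Cn$ there, and this event contributes $O(ne^{-n})$.

(b) On $\mathcal F\cap\mathcal E$, with $J=\hat H\setminus k$,

$$Q_J(z_k)\le\Delta_J<\operatorname{tr}A_{\hat H}+C-\eta n,$$

so $|w_k(\hat H)|\ge\eta/2$. On $\mathcal U$, at most $C/\eta^2$ good indices have this property. Exchangeability proves the claim.

(c) Let $J\in\mathcal J$ and $s>0$. Since $Q_J\ge0$, Gaussian integration and Lemma A.1(b) give

$$\mathrm E_0e^{-sQ_J}\le\det(I_p+2sA_J)^{-1/2}\le(1+2sc)^{-cn/2}.$$

Choose the constant $s$ so that the right side is at most $e^{-3n}$. Then $\mathrm P_0(Q_J<n/s)\le e^{-2n}$. Hence $\mathcal R=\{\min_{J\in\mathcal J}Q_J\ge n/s\}$ has the required probability.

If $z\in\mathcal R$ and $Q_J(z)\le\Delta_J$, convexity gives

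$$\Delta_J-Q_J(\rho z)\ge(1-\rho)\{Q_J(z)-Q_J(0)\}\ge c\sqrt n,$$

because $Q_J(0)=\omega_J\le C$.

(d) After a change of variables, the ratio of the two integrands is

$$\rho^pe^{(1-\rho^2)|z|^2/2}\ge\exp\big[\tfrac p2\{\log(1-n^{-1/2})+n^{-1/2}\}+\tfrac a2\big]\ge ce^{a/2}.\qquad∎$$

**Proof of Lemma A.6.** By Lemma A.3, we may assume that $u$ exceeds any fixed constant. Condition on everything except $z_k$, and suppose that $\mathcal E_{-k}$ holds. Use the notation of Lemma A.3 with $H=\hat H_{-k}$. Let $\Psi_1$ be the maximum of $\Delta_J-Q_J$ over the near sets. If there are none, put $\Psi_1=-\infty$; the bounds on $\Psi_1$ below are then trivial. Otherwise, $|\nabla\Psi_1(z)|\le C(1+|z|)$ almost everywhere.

*Step 1. Tilting lowers $\Psi_1$.* Let $s=\|\Gamma\|=1+O(t)$. Take independent $\zeta\sim N(0,\Gamma)$ and $\zeta'\sim N(0,sI_p-\Gamma)$, and put $\xi=(\zeta+\zeta')/\sqrt s\sim N(0,I_p)$. Then

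$$\mathrm E(\sqrt s\,\xi\mid\zeta)=\zeta,\qquad\mathrm E(s\xi\xi^\top\mid\zeta)=\zeta\zeta^\top+sI_p-\Gamma.$$

For every $J$, this gives the identity

$$\begin{aligned}\Delta_J-Q_J(\zeta)={}&s\,\mathrm E\{\Delta_J-Q_J(\xi)\mid\zeta\}+(s-1)(\operatorname{tr}A_J-\Delta_J)-\operatorname{tr}\{A_J(\Gamma-I_p)\}\\&+2(\sqrt s-1)b_J^\top\zeta+(s-1)\omega_J.\end{aligned}$$

The first term is at most $2\mathrm E\{\Psi(\xi)_+\mid\zeta\}$. For near $J$, the second is at most $Ct\eta n$. Since $\Gamma-I_p\succeq2tA_H$, Lemma A.1(b) shows that the third is at most $-ctn$. The last two are at most $Ct(1+|\zeta|)$. We now fix $\eta$ so small that the second term is at most half the size of this bound on the third.

Maximize over the near sets and take expectations. Adding the mean $2t\Gamma b_H$ to $\zeta$ changes $\mathrm E\Psi_1$ by at most $Ct\sqrt n$. Since $t\asymp u/\sqrt n$, there is a constant $c_*>0$ such that

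$$\mathrm E_u\Psi_1\le2\mathrm E_0\Psi_+-4c_*u\sqrt n,\qquad\mathrm E_u|z|^2\ge p+2t\operatorname{tr}A_H\ge p+2c_*u\sqrt n.\tag{A.7}$$

*Step 2. The near sets.* By Lemma A.5(a) and Markov's inequality, the part of $\mathcal E_{-k}$ on which $\mathrm E_0\Psi_+>c_*u\sqrt n$ has probability at most $C/u$. By (A.4), it contributes at most $C\bar\Phi(u)/u$ to the probability in the lemma.

On the rest of $\mathcal E_{-k}$, consider the inequalities

$$\Psi_1(z)\le-c_*u\sqrt n,\qquad p+c_*u\sqrt n\le|z|^2\le3p.\tag{A.8}$$

By the Gaussian Poincaré inequality, $\Psi_1$ and $|z|^2$ have variance at most $Cn$ under $\mathrm P_u$. Also, $\mathrm E_u|z|^2\le2p$. By (A.7) and Chebyshev's inequality, (A.8) fails with $\mathrm P_u$-probability at most $C/u^2$. Thus (A.4) gives

$$\mathrm P_0\{U>u,\ \text{(A.8) fails}\}\le C\bar\Phi(u)/u.$$

*Step 3. The far sets.* Let $\mathcal S$ consist of the $z\in\mathcal R$ that satisfy (A.8) and $\Psi(z)\ge0$. For $z\in\mathcal S$, the gradient bound gives $\Psi_1(\rho z)\le-c_*u\sqrt n+C\sqrt n<0$, whereas $\Psi(\rho z)>0$ by Lemma A.5(c). Hence, if $z_k\in\rho\mathcal S$, then $k\in\hat H$ and $\hat H\setminus k$ cannot be near. That is, $\mathcal F$ occurs. Lemma A.5(d) now yields

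$$\mathrm P_0(\mathcal S)\le Ce^{-c_*u/2}\mathrm P_0(\rho\mathcal S)\le Ce^{-c_*u/2}\,\mathrm P(\mathcal F\mid\text{all but }z_k).$$

Taking expectations, using Lemma A.5(b), and collecting the bounds, we obtain

$$\mathrm P(k\in\hat H,\ \tilde U_k>u)\le C\bar\Phi(u)/u+Ce^{-c_*u/2}/n+2e^{-n}.$$

For $u\le\sqrt{2\log n}$, we have $1/n\le Cu\bar\Phi(u)$. The last two terms are therefore at most $C\bar\Phi(u)/u$. ∎

**Proof of Proposition 1.** Let $K\subset\mathcal G$ and $|K|=r$. If $r>n-h$, the indices in $K$ cannot all be flagged. Otherwise, if they are all flagged, (2.2) gives $x_k\in\mathcal B_{\hat H_{-K}}$ for each $k\in K$. This set is independent of $(x_k)_{k\in K}$, so the probability is at most $\alpha^r$. For the second claim, expand $s^N=\prod_{k\in\mathcal G}\{1+(s-1)1_{k\text{ flagged}}\}$. ∎

**Proof of Theorem 1.** Take $h=n$, and put

$$V_k=\frac{z_k^\top A_{H\setminus k}z_k-\operatorname{tr}A_{H\setminus k}}{v(A_{H\setminus k})^{1/2}},$$

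so that $\mathrm EV_k^2=1$. By Lemma A.1, on $\mathcal E$ the variances $v(A_J)$ have order $n$, and deleting an index changes $\operatorname{tr}A_J$ and $v(A_J)^{1/2}$ by at most $C$. Replacing both matrices in $(V_1,V_2)$ by $A_{H\setminus\{1,2\}}$ thus changes this pair by $o_{\mathrm p}(1)$. The new pair is conditionally i.i.d., so Lemma A.2 gives $(V_1,V_2)\xrightarrow{D}N(0,I_2)$.

By exchangeability and Chebyshev's inequality, the empirical law of the $V_k$ converges to $\Phi$ in probability. The variables $V_1^2$ are uniformly integrable, since their means equal that of their limit. Hence the empirical mean and second moment of the $V_k$ tend to $0$ and $1$ in probability.

Put $\ell_k=\ell_{H\setminus k}(x_k)$ and $\tau=\tau_H$. Lemma A.1(a) gives $n\ell_k=\theta_H+\sigma_H(V_k+e_k)$, with $\mathrm E(e_k^21_{\mathcal E})\le C/n$. By (A.2),

$$W_k:=\frac{(1+\tau)^2}{\sigma_H}\{d_k^2(H)+1-nf(\tau)\}=(V_k+e_k)\frac{1+\tau}{1+\ell_k}.$$

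The last factor is bounded and tends to one in probability. Uniform integrability gives $\mathrm E\{(W_k-V_k)^21_{\mathcal E}\}\to0$. The $W_k$ therefore have the same limiting marginal law, empirical law and first two empirical moments as the $V_k$. Since $a_1$ is the average of the $d_k^2(H)$, this proves (2.4) and the empirical convergence.

Finally, $a_1/n=f(\tau)+o_{\mathrm p}(1)$, which lies in $[c,1-c]$ with probability tending to one. On this event, (1.2) gives $p\Theta^{(1)}-a_1\ge a_1^2/n\ge cn$ and $\Theta^{(2)}\le C$. Since $d_k^2(H)-a_1=O_{\mathrm p}(\sqrt n)$, the statistic (1.3) tends to $-\infty$. ∎

**Proof of Theorem 2.** Write $\tau=\tau_{\hat H}$. By (2.2) and conditioning on the other observations, for $l\in\mathcal G$,

$$\mathrm E\{1_{\mathcal E}1_{l\notin\hat H}|\ell_{\hat H}(x_l)-\tau|\}\le\mathrm E\{1_{\mathcal E_{-l}}|\ell_{\hat H_{-l}}(x_l)-\tau_{\hat H_{-l}}|\}\le C/\sqrt n.$$

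With $L=\mathcal G\setminus\hat H$, the right side of (A.3) is thus $\tau+O_{\mathrm p}(n^{-1/2})$. By (A.2),

$$\max_{k\in\hat H}d_k^2(\hat H)\le hf(\tau)+O_{\mathrm p}(\sqrt n)=\theta-\frac{h\tau^2}{1+\tau}+O_{\mathrm p}(\sqrt n).\tag{A.9}$$

On $\mathcal E$, we have $c\le\tau\le C$ and $\sigma\asymp\sqrt n$. This proves the last claim.

For regular $H$, let $\mathcal B_H=\{x:h\ell_H(x)-1>\theta_H+u\sigma_H\}$, and otherwise let $\mathcal B_H$ be empty. The term $2b_H^\top z+\omega_H$ is bounded in $L^2$. By Lemma A.2 and a subsequence argument, the probability of $\mathcal B_H$ is at most $\bar\Phi(u)+o(1)$, uniformly in the data. Let $N'(u)$ count the good observations flagged by these sets in Proposition 1. By (A.9), with probability tending to one they are exactly the good observations with $U_k>u$. Proposition 1 and Chernoff's bound prove the first two claims. ∎

**Proof of Theorem 3.** (i) On $\mathcal U$, (A.9) holds with the deterministic remainder $C\sqrt n$, so $U_k<0$ for all $k\in\hat H$. If $k\notin\hat H$, then $U_k=\tilde U_k$ by (2.2). Hence,

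$$\mathrm P(U_k>u)=\mathrm P(\tilde U_k>u)-\mathrm P(k\in\hat H,\ \tilde U_k>u)+O(e^{-n}).$$

Lemmas A.3 and A.6 give (2.5), since $u^3/\sqrt n\le C/u$ in the stated range.

(ii) Put $\nu_n=g\bar\Phi(u)$. In both cases $\nu_n$ is bounded away from zero, so $u\le\sqrt{2\log n}$ eventually. Let $N'=N'(u)$ be as in the proof of Theorem 2. It equals $N(u)$ on $\mathcal U$. Let $N'_{-k}$ be the same count for the sample without observation $k$, and let $\pi_k$ be the conditional probability that $k$ is flagged, given everything except $z_k$.

By (2.2) and Lemma A.3, $\pi_k\le\{1+o(1)\}\bar\Phi(u)$ almost surely. By (i), $\mathrm E\pi_k=\{1+o(1)\}\bar\Phi(u)$. Thus $\pi_k/\bar\Phi(u)$ is bounded and tends to one in $L^2$.

If $k$ is flagged, then $\hat H=\hat H_{-k}$, and so $N'=N'_{-k}+1$. For the falling factorials $(N')_r$, exchangeability gives

$$\mathrm E(N')_r=g\,\mathrm E\{(N'_{-k})_{r-1}\pi_k\}.$$

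By Proposition 1, the $j$th factorial moment of $N'_{-k}$ is at most $(2\nu_n)^j$. Hence $(N'_{-k})_{r-1}/\nu_n^{r-1}$ is bounded in $L^2$, and

$$\frac{\mathrm E(N')_r}{\nu_n^r}=\frac{\mathrm E(N'_{-k})_{r-1}}{\nu_n^{r-1}}+o(1).$$

Applying this to $r$ successively reduced samples gives $\mathrm E(N')_r/\nu_n^r\to1$ for every $r$. If $\nu_n\to\nu$, the method of moments gives the Poisson limit. If $\nu_n\to\infty$, the cases $r=1,2$ and Chebyshev's inequality give the second claim.

(iii) Apply (ii) to $\mathrm P\{N(u)=0\}$ with $u=\{2\log g-\frac12\log(4\pi\log g)+x\}/\sqrt{2\log g}$, for which $g\bar\Phi(u)\to e^{-x}$. ∎

**Proof of Proposition 2.** Put $\ell_k=\ell_{\hat H\setminus k}(x_k)$. By (A.2) and the concavity of $f$,

$$\frac{a_1}h\le\frac1h\sum_{k\in\hat H}f(\ell_k)\le f\Big(\frac1h\sum_{k\in\hat H}\ell_k\Big).$$

Hence $p\Theta^{(1)}(\hat H)=hf^{-1}(a_1/h)\le\sum_{k\in\hat H}\ell_k$. Fix $\delta>0$, and let $L=\{l\notin\hat H:U_l\le\delta\}$. By Theorem 2, $|L|/n\ge1/2-\bar\Phi(\delta)-o_{\mathrm p}(1)$. Summing (A.3) over $k\in\hat H$ gives

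$$\theta-p\Theta^{(1)}(\hat H)\ge\sum_k\gamma_k-\delta\sigma-O_{\mathrm p}(1).\tag{A.10}$$

We have $\mathrm P\{\Psi(z_k)\ge0\}\ge\mathrm P(k\in\hat H)=h/n$. For a large constant $C$, it follows that, with probability at least $1/4$, the event $\mathcal E_{-k}$ occurs, $\Psi(z_k)\ge0$, $z_k\in\mathcal R$, and $|z_k|^2\ge p-C\sqrt n$. Lemma A.5(c) and (d) then give $\mathrm P\{\Psi(z_k)\ge c\sqrt n\}\ge c$.

By (A.5), $\mathrm E(1_{\mathcal U}\sum_k\gamma_k)\ge c\sqrt n$. Together with the upper bound (A.6), this shows that $\sum_k\gamma_k\ge c\sqrt n$ with probability bounded away from zero. Since $\sigma\le C\sqrt n$, a small $\delta$ in (A.10) completes the proof. ∎

**Proof of Corollary 1.** Given $\mathcal C$, the remaining sample satisfies Conditions B1–B4 with adjusted constants. The good observations in $\mathcal C$ are i.i.d. and independent of the fit. The proportion of outliers in $\mathcal C$ is $m/n+O_{\mathrm p}(n_0^{-1/2})$.

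Let $\delta_n$ be the Kolmogorov distance between $\Phi$ and the empirical law of $\{U_k:k\in\mathcal C\}$. The Dvoretzky–Kiefer–Wolfowitz inequality and Lemma A.2 give $\delta_n\le m/n+o_{\mathrm p}(1)$. In the Gaussian model, Lemma A.3 gives $\delta_n\le m/n+O_{\mathrm p}(n_0^{-1/2})$.

(i) With probability tending to one, $\delta_n<\epsilon$. On this event,

$$q_2\ge\theta-\sigma\Phi^{-1}(1/2+\epsilon),\qquad q_3-q_1\ge2\sigma\Phi^{-1}(3/4-\epsilon),$$

so the cutoff (2.6) is at least $\theta+u\sigma$. Theorems 2 and 3 apply to the observations outside $\mathcal C$. Those in $\mathcal C$ form a vanishing proportion. In the Gaussian model, by Lemma A.3, the probability that a good one has $U_k>u_{\nu/n}$ is $O(n_0/n)$.

(ii) Here $\delta_n=o_{\mathrm p}(1/\log n)$, so the cutoff equals $\theta+\sigma\{u_{\nu/n}+o_{\mathrm p}(1/\sqrt{\log n})\}$. For any fixed $\nu'<\nu<\nu''$, it lies between $\theta+\sigma u_{\nu''/n}$ and $\theta+\sigma u_{\nu'/n}$ with probability tending to one. The observations in $\mathcal C$ are again negligible. Apply Theorem 3(ii), and let $\nu',\nu''\to\nu$. ∎

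**Proof of Corollary 2.** Let $j\in\{j_1,j_2\}$ and $\delta\in(0,1/2)$. By Theorem 3(ii) and $m=o(j)$, with probability tending to one,

$$u_{(1+\delta)j/n}\le(d^2_{[j]}-\theta)/\sigma\le u_{(1-\delta)j/n}.$$

The two bounds differ by $O(\delta/\sqrt{\log n})$. Hence $d^2_{[j]}=\theta+\sigma\{u_{j/n}+o_{\mathrm p}(1/\sqrt{\log n})\}$. Since $u_{j_i/n}\sim\{2(1-\beta_i)\log n\}^{1/2}$, the ratio in the cutoff is bounded. The cutoff therefore equals $\theta+\sigma\{u_{\nu/n}+o_{\mathrm p}(1/\sqrt{\log n})\}$, and we conclude as in Corollary 1(ii). ∎
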